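# The Exact Price of Slicing in Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced score matching replaces the Laplacian in score matching by $M$ Hessian-vector products per observation. The limit theorem of Song, Garg, Shi and Ermon charges an additional covariance term for this saving, and in dimension $D$ the term can inflate the variance by a factor of order $D/M$. We determine how much of this loss is necessary. First, we let nearby observations draw their slices from a shared random frame. The additional term then disappears for every fixed regular model, already at $M=1$. Second, we bound the loss at every sample size. For log-concave data, the covariance of the estimating equation grows by at most $1+2/M$, whatever the dimensions of the data and the parameter. Third, on a class of well-conditioned exponential families with $D\ge9$, the asymptotic minimax risk relative to full score matching is exactly
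$$\frac{1+2/M}{1+2/D}.$$
Our estimator attains this constant. The lower bound covers all adaptive algorithms that use an average of $M$ Hessian-vector products at each observation. Evaluating the model away from the data can improve the constant by a factor of at most $(M+2)/(M+1)$.

## 1 INTRODUCTION

Score matching (Hyvärinen, 2005) fits a density without computing its partition function. Its objective contains the Laplacian of the log-density, which takes about $D$ gradient operations per observation. Sliced score matching (Song et al., 2019) uses $M$ random directions instead, and $M=1$ is common in practice.

The main theorem of Song et al. describes the statistical cost. With independent Rademacher slices, their estimator is consistent and asymptotically normal, with covariance
$$\Sigma_{\rm SM}+\frac2M\,H^{-1}\Big(\sum_{i\ne j}W_{ij}\Big)H^{-1}.\tag{1}$$
Here $\Sigma_{\rm SM}$ is the covariance of full score matching, $H$ is the Hessian of the population objective, and the $W_{ij}$ are positive semidefinite. The second term can dominate. For the mean of a standard Gaussian, (1) equals $(1+(D-1)/M)\,\Sigma_{\rm SM}$. Later work has explained much about $\Sigma_{\rm SM}$ (Section 5), but to our knowledge the smallest possible loss for a given number of slices has not been identified.

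We answer this question using *stratified sliced score matching*. It keeps the variance-reduced objective of Song et al. and the number of Hessian-vector products, and changes only the joint law of the slices. We prove three results.

Theorem 1 removes the second term of (1) for every $M\ge1$, under essentially the original assumptions. Each slice can still be marginally Rademacher.

Theorem 2 gives finite-sample bounds that do not grow with the dimension. Full score matching already has a variance of its own, and Bochner's identity shows that this variance controls the noise added by slicing.

Theorem 3 is the main result. It identifies the exact worst-case price of a budget of $M$ slices, among all algorithms that query the model at the data. In particular, the disappearance of the loss in Theorem 1 cannot be uniform over models.

## 2 BACKGROUND

Let $\ell(x;\theta)$ be an unnormalized log-density on $\mathbb R^D$, where $D\ge2$ and $\theta\in\Theta\subset\mathbb R^d$. Let $p_\theta\propto e^{\ell(\cdot;\theta)}$. We observe independent $x_1,\dots,x_N\sim p=p_{\theta^*}$. Derivatives without a subscript are taken in $x$, and $\|\cdot\|$ is the Frobenius norm.

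### 2.1 SCORE MATCHING

The estimator $\hat\theta_{\rm SM}$ minimizes the empirical version $\hat J_{\rm SM}$ of
$$J(\theta)=\mathbb E\big[\Delta\ell(x;\theta)+\tfrac12|\nabla\ell(x;\theta)|^2\big].$$
We write
$$s=\nabla\log p,\qquad R=-\nabla^2\log p,\qquad u=\nabla_\theta\ell(\cdot;\theta^*),\qquad Lf=\Delta f+s\cdot\nabla f,$$
and define the $d\times d$ matrices
$$V_{ab}=\mathbb E[Lu_a\,Lu_b],\qquad K_{ab}=\mathbb E[\nabla u_a\cdot\nabla u_b],\qquad H=\nabla_\theta^2J(\theta^*).$$
The asymptotic covariance of $\hat\theta_{\rm SM}$ is $\Sigma_{\rm SM}=H^{-1}VH^{-1}$. In an exponential family $\ell=u_0+\theta^\top u$, we have $H=K$.

### 2.2 SLICED SCORE MATCHING

Given slices $v_{ij}\in\mathbb R^D$, the variance-reduced objective of Song et al. is
$$\hat J(\theta)=\frac1N\sum_{i=1}^N\Big[\frac1M\sum_{j=1}^Mv_{ij}^\top\nabla^2\ell(x_i;\theta)v_{ij}+\frac12|\nabla\ell(x_i;\theta)|^2\Big].\tag{2}$$
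Formula (1) concerns their basic objective, in which the last term is also sliced. They found that (2) works better in experiments, but gave no limit theorem for it. With independent Rademacher slices, (2) still adds $\frac2M\sum_{i\ne j}\mathbb E[\partial_{ij}u\,\partial_{ij}u^\top]$ to $V$.

## 3 STRATIFIED SLICED SCORE MATCHING

The objective needs only the sum of the Laplacians over the sample. Nearby observations have similar Hessians, so they can divide the directions among themselves.

A *frame* is an exchangeable sequence of random vectors $e_1,\dots,e_G\in\mathbb R^D$ such that
$$|e_j|^2=D,\qquad \frac1G\sum_{j=1}^Ge_je_j^\top=I.$$
We use two examples.

**Spherical frame.** Take $G=D$ and the columns of $\sqrt D\,O$, where $O$ is a uniformly random orthogonal matrix.

**Rademacher frame.** Let $G$ be the least power of two with $G\ge D$. Take $D$ columns of the Sylvester–Hadamard matrix of order $G$, multiply them by independent random signs, and list the rows in random order. Each $e_j$ is uniform on $\{\pm1\}^D$ and can be generated in $O(D)$ time.

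> **Algorithm 1.** The input is the sample, an integer $1\le M\le G$, and a finite measurable partition of $\mathbb R^D$ fixed in advance.
>
> 1. Draw an independent frame for each occupied cell.
> 2. For $i=1,\dots,N$, give $x_i$ the next $M$ vectors of the frame of its cell. Return to $e_1$ after $e_G$.
> 3. Output a minimizer $\hat\theta_{N,M}$ of (2) over $\Theta$.

A sequence of partitions is *admissible* if it has $o(N)$ cells and, for each $x$, the diameter of the cell containing $x$ tends to zero. For example, divide $[-n,n)^D$ into cubes of side $1/n$, add the complement as one cell, and let $n$ grow slowly enough with $N$. This requires no knowledge of the model. Only Theorem 1 uses admissibility.

## 4 THEORETICAL ANALYSIS

We state the results and outline their proofs here. The Appendix contains the formal assumptions and the complete proofs.

### 4.1 CONSISTENCY AND ASYMPTOTIC NORMALITY

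Assumptions 1–3 are compactness, identifiability and Lipschitz conditions. They are essentially those of Song et al., with integrability and nonsingularity made explicit. They place no shape constraint on $p$.

**Theorem 1 (No asymptotic loss).** *Suppose Assumptions 1–3 hold and the partitions are admissible. For either frame and every $1\le M\le G$, the estimator $\hat\theta_{N,M}$ is consistent, and*
$$\sqrt N(\hat\theta_{N,M}-\hat\theta_{\rm SM})\xrightarrow{p}0,\qquad \sqrt N(\hat\theta_{N,M}-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma_{\rm SM}).$$

*Sketch of proof.* Split each Hessian into its cell average and a remainder. A complete pass through a frame computes the trace of the average exactly. The remainder tends to zero in $L^2(p)$. See Appendix A.3. ∎

**Remark 1.** Song et al. approach $\Sigma_{\rm SM}$ by letting $M$ increase. Theorem 1 reaches it with one slice. The convergence may be slow in high dimension, which motivates the next result.

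### 4.2 DIMENSION-FREE BOUNDS

Let
$$\Omega_N=N\,\mathbb E\big[\nabla_\theta\hat J(\theta^*)\nabla_\theta\hat J(\theta^*)^\top\big],\qquad \rho_{D,M}=\frac{1+2/M}{1+2/D}.$$
For full score matching, the analogue of $\Omega_N$ is $V$. For the sharp bound we use the conditions
$$\alpha I\preceq R\preceq\beta I,\qquad \operatorname{sd}\big(|\nabla(a^\top u)|^2\big)\le\tau\,\mathbb E|\nabla(a^\top u)|^2\quad\text{for all }a\in\mathbb R^d,\tag{3}$$
where the positive constants $\alpha,\beta,\tau$ satisfy
$$(D-2)\,\alpha\ge\beta\tau\sqrt{2D}.\tag{4}$$
Any fixed constants satisfy (4) once $D$ is large. For instance, $(\alpha,\beta,\tau)=(0.8,1.2,1)$ works for all $D\ge9$.

**Theorem 2 (Finite-sample loss).** *Suppose the moment conditions of Assumption 4 hold. The following statements hold for every $N$, every $d$ and every partition.*

*(a) If $R\succeq-\kappa I$ with $\kappa\ge0$, then for either frame*
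$$\Omega_N\preceq\Big(1+\frac2M\Big)V+\frac{2\kappa}MK.$$
*In particular, $\Omega_N\preceq(1+2/M)V$ when $p$ is log-concave.*

*(b) If (3) and (4) hold, then the spherical frame gives $\Omega_N\preceq\rho_{D,M}V$.*

*Sketch of proof.* For $f=a^\top u$, slicing adds at most $\frac2M\mathbb E\|\nabla^2f\|^2$ to the variance. Bochner's identity compares this with $\mathbb E(Lf)^2=a^\top Va$. Spherical slices estimate the scalar part of the Hessian without error, and a second integration by parts shows that this gains a factor $1-1/D$. See Appendix A.4. ∎

**Remark 2.** The curvature condition concerns only the true density. The other members of the model need not be log-concave. Part (a) also holds for (2) with independent Rademacher slices, by the same proof. It therefore gives a reason for the advantage of variance reduction observed by Song et al.

For exponential families, Theorem 2 directly bounds the estimation error. Write $|z|_H^2=z^\top Hz$ and $\hat H_{ab}=\frac1N\sum_i\nabla u_a(x_i)\cdot\nabla u_b(x_i)$.

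**Corollary 1.** *Let $\ell=u_0+\theta^\top u$, with $\Theta$ compact and convex and $H\succ0$. If $\Omega_N\preceq\lambda V$, then for $0<\eta<1$,*
$$N\,\mathbb E\Big[|\hat\theta_{N,M}-\theta^*|_H^2\,\mathbf 1\{\hat H\succeq(1-\eta)H\}\Big]\le\frac{\lambda}{(1-\eta)^2}\operatorname{tr}(H\Sigma_{\rm SM}).$$

The matrix $\hat H$ is also the empirical Hessian of full score matching, so the event in this bound is unaffected by slicing.

### 4.3 MINIMAX OPTIMALITY

Fix $0<\alpha<1<\beta$ and $\tau\ge1/2$ satisfying (4). Let $\mathcal M$ be the class of families
$$\ell(x;\theta)=u_0(x)+\theta u(x),\qquad\theta\in[-1,1],$$
with $u$ nonconstant, such that Assumption 4, condition (3) and $\operatorname{Var}_\theta(u)\le1$ hold at every $\theta\in[-1,1]$.

An algorithm knows $\mathcal M$ and accesses the particular model through queries. A *first-order query* at $x$ returns the values and gradients of $u_0$ and $u$ at $x$. A *product query* at $(x,v)$ returns $\nabla^2u_0(x)v$ and $\nabla^2u(x)v$. The sample and the first-order answers at all observations are free. We consider two kinds of algorithms.

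- A **local** algorithm makes at most $NM$ product queries at observations. It may distribute them unevenly.
- A **global** algorithm makes at most $NM$ queries in total. Each is either a first-order query at an arbitrary point, or a product query at a point whose first-order answer is already known.

Both kinds may be randomized and adaptive, and may output any measurable function of what they have seen. Algorithm 1 is local. Gradient-based MCMC with the same budget is global. We measure performance by
$$\mathcal R_N(\hat\theta)=\sup_{(u_0,u)\in\mathcal M}\ \sup_{|\theta|\le1}\ \frac{N\,\mathbb E_\theta(\hat\theta-\theta)^2}{\Sigma_{\rm SM}(u_0,u,\theta)}.$$

**Theorem 3 (The exact price of slicing).** *Fix $D\ge9$ and $1\le M\le D$.*

*(a) With the spherical frame and any partition, for all $N$ and $0<\eta<1$,*
$$\mathcal R_N(\hat\theta_{N,M})\le\frac{\rho_{D,M}}{(1-\eta)^2}+4N\exp\Big(-\frac{N\eta^2}{2(1+\tau^2)}\Big).$$

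*(b) This constant is optimal:*
$$\lim_{N\to\infty}\ \inf_{\hat\theta\ \rm local}\mathcal R_N(\hat\theta)=\frac{1+2/M}{1+2/D}.$$

*(c) For global algorithms,*
$$\liminf_{N\to\infty}\ \inf_{\hat\theta\ \rm global}\mathcal R_N(\hat\theta)\ge\frac{1+1/M}{1+2/D}.$$

*Sketch of proof.* Part (a) follows from Corollary 1. For (b), we take the sufficient statistic to be a small Gaussian random field with an unknown offset. Its values at the observations reveal the sum of the parameter and the offset, with $N$ units of information. Each product query gives at most half a unit of information about the offset. The resulting variance is $1/N+2/(NM)$, while full score matching has variance $(1+2/D)/N$ on the same models. An arbitrary query gives at most one unit, which leads to (c). See Appendix A.5. ∎

**Remark 3.** The constant $\rho_{D,M}$ decreases from $3D/(D+2)$ at $M=1$ to $1$ at $M=D$. Thus one slice costs less than a factor of three in asymptotic risk.

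**Remark 4.** Theorem 1 fixes the model before $N$ grows. In Theorem 3 the hardest model changes with $N$, and it varies on a scale below the distance between observations. Robins and Ritov (1997) studied this kind of gap between pointwise and uniform efficiency in semiparametric problems.

### 4.4 CONNECTION TO OTHER METHODS

**Connection to trace estimation.** Objective (2) uses the estimator of Hutchinson (1990). For a single matrix, Wimmer et al. (2014) showed that random orthogonal queries minimize the variance among linear nonadaptive estimators, and proved lower bounds of the right order for adaptive ones. Hadamard probes appear in Bekas et al. (2007). Our frames come from these works. We share a frame among different matrices, and our lower bound concerns parameter estimation by methods that need not estimate a trace at all.

**Connection to experimental design.** Algorithm 1 is a form of block randomization within strata (Zelen, 1974), with directions in the role of treatments.

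**Connection to quadrature and planted models.** The proof of Theorem 3(c) extends to derivative queries the argument of Vybíral (2020), who bounded quadrature errors using a kernel that is the square of another kernel. Our treatment of adaptive Gaussian observations is standard in information-based complexity (Traub et al., 1988). The change of measure in Appendix A.5 is an instance of quiet planting (Krzakala and Zdeborová, 2009).

## 5 RELATED WORK

### 5.1 EFFICIENCY OF SCORE MATCHING

**Full score matching.** Forbes and Lauritzen (2015) and Barp et al. (2019) give asymptotic normality results. Koehler et al. (2023) compare $\Sigma_{\rm SM}$ with the covariance of maximum likelihood through isoperimetric constants. Nagai and Yano (2026a,b) characterize when score matching is Fisher efficient, and Smedira et al. (2026) prove finite-sample bounds. These results concern objectives with exact derivatives. Theorem 1 transfers every bound on $\Sigma_{\rm SM}$ to an estimator with one slice.

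**Scalable variants.** Denoising score matching (Vincent, 2011), curvature propagation (Martens et al., 2012) and finite differences (Pang et al., 2020) also avoid the exact Laplacian. We know of no minimax result for them under a query budget. The closest predecessor of our theorems remains (1).

### 5.2 FISHER EFFICIENT ESTIMATORS

For a fixed model, it is possible to improve on $\Sigma_{\rm SM}$. Liu et al. (2019) reach the Cramér–Rao bound when their Stein features span the Fisher score. Uehara et al. (2020) reach it using a nonparametric density estimate, assuming smoothness that grows with $D$. Nagai and Yano (2026a) reduce the variance by adding Stein moment conditions.

These guarantees are pointwise in the model, and Theorem 1 makes no claim of Fisher efficiency. Theorem 3 gives the comparison in the uniform sense. Whenever one of these methods is run as a local algorithm, its worst-case relative risk on $\mathcal M$ is asymptotically at least that of Algorithm 1.

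## 6 CONCLUSION

The additional covariance in the limit theorem for sliced score matching can be removed without extra Hessian-vector products. Uniformly over well-conditioned exponential families a loss remains, and its exact value is $(1+2/M)/(1+2/D)$. One estimator, Algorithm 1 with spherical frames and admissible partitions, has both guarantees. We have not determined the minimax constant for $D\le8$. For global algorithms, our upper and lower bounds differ by the factor $(M+2)/(M+1)$.

## A PROOFS

### A.1 NOTATION AND ASSUMPTIONS

Write $A(x;\theta)=\nabla^2\ell(x;\theta)$ and $b(x;\theta)=\frac12|\nabla\ell(x;\theta)|^2$. Throughout, $\ell(\cdot;\theta)$ and $u$ are $C^2$ on $\mathbb R^D$, and $\nabla_\theta$ commutes with $\nabla$ and $\nabla^2$ at $\theta^*$. Minimizers are chosen measurably.

**Assumption 1 (Identifiability).** The set $\Theta$ is compact and $\theta^*$ is in its interior. Hyvärinen's identity
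$$J(\theta)-J(\theta^*)=\tfrac12\mathbb E|\nabla\ell(x;\theta)-s(x)|^2$$
holds, and the right side is positive for $\theta\ne\theta^*$.

**Assumption 2 (Lipschitz continuity).** The functions $A$ and $b$ are integrable at $\theta^*$. They are Lipschitz in $\theta\in\Theta$, with a constant in $L^2(p)$.

**Assumption 3 (Second derivatives).** On a ball around $\theta^*$, the functions $A$ and $b$ are $C^2$ in $\theta$. Their second derivatives are integrable at $\theta^*$ and Lipschitz on this ball, with a constant in $L^1(p)$. The matrix $H$ is nonsingular.

**Assumption 4 (Moments).** For each $a$, the functions $\nabla u_a$, $\nabla^2u_a$ and $s\cdot\nabla u_a$ belong to $L^2(p)$.

Assumptions 1–3 imply Assumption 4. Assumption 2 controls $\partial_{\theta_a}A=\nabla^2u_a$ and $\partial_{\theta_a}b=s\cdot\nabla u_a$. Fatou's lemma, applied to Hyvärinen's identity as $\theta\to\theta^*$, gives $K\preceq H$.

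### A.2 BASIC PROPERTIES

For a symmetric matrix $B$, let $\nu(B)=\operatorname{Var}(e_1^\top Be_1)$. This is a nonnegative quadratic form. The usual fourth-moment formulas give
$$\nu(B)=2\sum_{a\ne b}B_{ab}^2\quad\text{(Rademacher)},\qquad \nu(B)=\frac{2D}{D+2}\Big(\|B\|^2-\frac{(\operatorname{tr}B)^2}D\Big)\quad\text{(spherical)}.\tag{5}$$
In both cases $\nu(B)\le2\|B\|^2$.

For a function $B(x)$ with symmetric matrix values, define the slicing error
$$\mathcal E_N(B)=\frac1{NM}\sum_{i,j}\big(v_{ij}^\top B(x_i)v_{ij}-\operatorname{tr}B(x_i)\big),\qquad\text{and put}\quad c_M=\frac{G-M}{M(G-1)}\le\frac1M.$$

**Lemma 1 (Slicing error).** *We have $\mathbb E[\mathcal E_N(B)\mid x_1,\dots,x_N]=0$. Moreover:*

*(i) If $B\in L^2(p)$, then $N\,\mathbb E\mathcal E_N(B)^2\le c_M\,\mathbb E\nu(B(x))$.*

*(ii) If $B\in L^2(p)$ and the partitions are admissible, then $N\,\mathbb E\mathcal E_N(B)^2\to0$.*

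*(iii) If $B\in L^1(p)$, then $\mathcal E_N(B)\to0$ in $L^1$.*

*Proof.* We may draw the frames of all cells in advance, independently of the sample. Exchangeability gives $\mathbb Ee_je_j^\top=I$, which proves the first assertion.

For a fixed matrix $B$, the variables $e_j^\top Be_j-\operatorname{tr}B$ are exchangeable and sum to zero. Two distinct ones therefore have covariance $-\nu(B)/(G-1)$. A sum over $n$ cyclically consecutive indices has second moment $\psi(n)\nu(B)$, where
$$\psi(n)=\frac{\bar n(G-\bar n)}{G-1},\qquad\bar n=n\bmod G.$$
Note that $\psi(M)=M^2c_M$.

The function $\psi$ is even and $G$-periodic. It is also subadditive. For residues with $\bar n+\bar n'\le G$, we have $\psi(n)+\psi(n')-\psi(n+n')=2\bar n\bar n'/(G-1)\geq 0$. The other case follows on replacing $n,n'$ by $-n,-n'$. Consequently,
$$\psi(nM)\le\min(n,G)\,\psi(M).\tag{6}$$

Ignore cells of probability zero. For a cell $C$, let $p_C$ be its probability, $n_C$ its number of observations, and $\bar B_C=\mathbb E[B(x)\mid x\in C]$. Write $C(x)$ for the cell of $x$, and $\bar B(x)=\bar B_{C(x)}$.

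Given the frames and the cell labels of the observations, the slices are fixed and the matrices $(B-\bar B)(x_i)$ are independent and centered. Their contributions are therefore orthogonal to one another and to $\mathcal E_N(\bar B)$. Given only the labels, different cells make independent centered contributions to $\mathcal E_N(\bar B)$. Hence
$$N\,\mathbb E\mathcal E_N(B)^2=c_M\mathbb E\nu(B-\bar B)+\frac1{NM^2}\sum_C\mathbb E[\psi(n_CM)]\,\nu(\bar B_C).$$
By (6) and $\mathbb En_C=Np_C$,
$$N\,\mathbb E\mathcal E_N(B)^2\le c_M\,\mathbb E\Big[\nu(B-\bar B)+\min\Big(1,\frac G{Np_{C(x)}}\Big)\nu(\bar B)\Big].\tag{7}$$
Since $\mathbb E\nu(B-\bar B)+\mathbb E\nu(\bar B)=\mathbb E\nu(B)$, this proves (i).

For admissible partitions, $\bar B\to B$ in $L^2(p)$. For bounded continuous $B$, this follows from dominated convergence. It extends to all of $L^2(p)$ because conditional expectation is a contraction. Also, for every $t>0$,
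$$\Pr(Np_{C(x)}\le t)\le t\cdot\#\{\text{cells}\}/N\to0.$$
The minimum in (7) thus tends to zero in probability, while $\nu(\bar B)$ is uniformly integrable. This proves (ii).

For (iii), apply (i) to a bounded truncation of $B$. The remainder $B'$ satisfies $\mathbb E|\mathcal E_N(B')|\le2D\,\mathbb E\|B'\|$, which can be made arbitrarily small. ∎

We integrate by parts using the following *divergence principle*. Let $F$ be a continuous, Lebesgue integrable vector field. Suppose its distributional divergence is a continuous function bounded below by an integrable function. Then $\operatorname{div}F$ is integrable and has integral zero.

To see this, fix a smooth function $0\le\chi\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. As $r\to\infty$,
$$\Big|\int\chi(x/r)\operatorname{div}F\,dx\Big|\le\frac{\sup|\nabla\chi|}r\int|F|\,dx\to0.$$
Fatou's lemma gives integrability, and dominated convergence gives the value.

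The next identities are classical; see Bakry et al. (2014). We prove them under our moment conditions.

**Lemma 2 (Stein and Bochner identities).** *Let $f\in C^2$ with $\nabla f$, $\nabla^2f$ and $s\cdot\nabla f$ in $L^2(p)$. Then $\mathbb ELf=0$. If $f\in L^2(p)$, then*
$$(\mathbb E|\nabla f|^2)^2\le\operatorname{Var}(f)\,\mathbb E(Lf)^2.\tag{8}$$
*If $R\succeq-\kappa I$ for some $\kappa$, then*
$$\mathbb E(Lf)^2=\mathbb E\|\nabla^2f\|^2+\mathbb E[\nabla f^\top R\,\nabla f].\tag{9}$$

*Proof.* Write $g=\nabla f$. The divergence principle applied to $pg$ gives $\mathbb ELf=0$. Applied to $p(f-\mathbb Ef)g$, it gives $\mathbb E|g|^2=-\mathbb E[(f-\mathbb Ef)Lf]$. Cauchy–Schwarz then gives (8).

The identity $\operatorname{div}(\nabla^2f\,g-(\Delta f)g)=\|\nabla^2f\|^2-(\Delta f)^2$ holds for smooth $f$. By mollification, it holds in distributions for $f\in C^2$. The product rule now yields
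$$\operatorname{div}\big(p\,[\nabla^2f\,g-(Lf)g]\big)=p\,\big[\|\nabla^2f\|^2-(Lf)^2+g^\top Rg\big].$$
The field is integrable by Cauchy–Schwarz. The right side is at least $-p[(Lf)^2+\kappa|g|^2]$. The divergence principle proves (9). ∎

### A.3 CONSISTENCY AND ASYMPTOTIC NORMALITY

*Proof of Theorem 1.* We have
$$\hat J(\theta)=\hat J_{\rm SM}(\theta)+\mathcal E_N(A(\cdot;\theta)).$$
The law of large numbers and Lemma 1(iii) give $\hat J(\theta)\to J(\theta)$ in probability for each $\theta$. By Assumption 2 and $|v_{ij}|^2=D$, the Lipschitz constant of $\hat J$ is $O_p(1)$, and $J$ is Lipschitz. A finite net of $\Theta$ shows that the convergence is uniform. The continuous function $J$ has the unique minimizer $\theta^*$ on the compact set $\Theta$, so $\hat\theta_{N,M}\to\theta^*$ in probability.

Differentiating once and using Lemma 1(ii),
$$\partial_{\theta_a}\hat J(\theta^*)=\frac1N\sum_iLu_a(x_i)+\mathcal E_N(\nabla^2u_a)=\frac1N\sum_iLu_a(x_i)+o_p(N^{-1/2}).\tag{10}$$
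Differentiating twice and using Lemma 1(iii) gives $\nabla_\theta^2\hat J(\theta^*)\to H$ in probability. By Assumption 3, $\nabla_\theta^2\hat J$ has Lipschitz constant $O_p(1)$ near $\theta^*$. Thus, with probability tending to one,
$$0=\nabla_\theta\hat J(\hat\theta_{N,M})=\nabla_\theta\hat J(\theta^*)+(H+o_p(1))(\hat\theta_{N,M}-\theta^*).$$
By Lemma 2, $Lu$ has mean zero and covariance $V$. Therefore
$$\sqrt N(\hat\theta_{N,M}-\theta^*)=-H^{-1}\frac1{\sqrt N}\sum_iLu(x_i)+o_p(1).$$
The same argument without $\mathcal E_N$ gives the same expansion for $\hat\theta_{\rm SM}$. Subtraction and the central limit theorem finish the proof. ∎

### A.4 DIMENSION-FREE BOUNDS

*Proof of Theorem 2.* Fix $a\in\mathbb R^d$. Put $f=a^\top u$, $g=\nabla f$ and $V_f=\mathbb E(Lf)^2=a^\top Va$. The first equality in (10), together with Lemmas 1 and 2, gives
$$a^\top\Omega_Na=V_f+N\,\mathbb E\mathcal E_N(\nabla^2f)^2\le V_f+c_M\mathbb E\nu(\nabla^2f).\tag{11}$$
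By (9), $\mathbb E\|\nabla^2f\|^2\le V_f+\kappa\,a^\top Ka$. Since $c_M\le1/M$ and $\nu\le2\|\cdot\|^2$, part (a) follows.

For (b), condition (3) implies that $p$ has Gaussian tails, $s$ grows at most linearly, and $\mathbb E|g|^4<\infty$. Set
$$q=L\log p=|s|^2-\operatorname{tr}R,\qquad t=s\cdot g,\qquad\mu=\mathbb E[g^\top Rg].$$
Lemma 2 applies to $\log p$. It gives $\mathbb Eq=0$, and hence $\mathbb E|s|^2\le\beta D$. It also gives
$$\mathbb Eq^2=\mathbb E\|R\|^2+\mathbb E[s^\top Rs]\le2\beta^2D.$$
Using (3) and (4), we obtain
$$\mathbb E[q|g|^2]=\operatorname{Cov}(q,|g|^2)\le\beta\tau\sqrt{2D}\,\mathbb E|g|^2\le(D-2)\alpha\,\mathbb E|g|^2\le(D-2)\mu.\tag{12}$$

Next we use an identity of Rellich type. Since $g\cdot\nabla t=s^\top\nabla^2f\,g-g^\top Rg$ and $\operatorname{div}(ps)=pq$,
$$\operatorname{div}\big(p\,[2tg-|g|^2s]\big)=p\,\big[2tLf-2g^\top Rg-q|g|^2\big].$$
The field and all terms on the right are integrable. The divergence principle and (12) yield
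$$2\,\mathbb E[tLf]=2\mu+\mathbb E[q|g|^2]\le D\mu.$$
Since $\Delta f=Lf-t$, it follows that $\mathbb E(\Delta f)^2\ge V_f-D\mu$. Combining this with (9),
$$\mathbb E\|\nabla^2f\|^2-\frac1D\mathbb E(\Delta f)^2\le(V_f-\mu)-\frac1D(V_f-D\mu)=\frac{D-1}DV_f.$$
Substitute this and (5) into (11), with $G=D$:
$$a^\top\Omega_Na\le\Big(1+\frac{D-M}{M(D-1)}\cdot\frac{2D}{D+2}\cdot\frac{D-1}D\Big)V_f=\frac{D(M+2)}{M(D+2)}V_f=\rho_{D,M}V_f.\qquad∎$$

*Proof of Corollary 1.* The objective is quadratic with Hessian $\hat H$. Put $\delta=\hat\theta_{N,M}-\theta^*$. Optimality over the convex set $\Theta$ gives $\delta^\top\hat H\delta\le-\delta^\top\nabla_\theta\hat J(\theta^*)$. On the stated event, therefore,
$$(1-\eta)|\delta|_H\le|\nabla_\theta\hat J(\theta^*)|_{H^{-1}}.$$
Square, take expectations, and use $\operatorname{tr}(H^{-1}\Omega_N)\le\lambda\operatorname{tr}(H^{-1}V)=\lambda\operatorname{tr}(H\Sigma_{\rm SM})$. ∎

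### A.5 MINIMAX OPTIMALITY

*Proof of Theorem 3(a).* Inequality (8) and $\operatorname{Var}_\theta(u)\le1$ give $\Sigma_{\rm SM}=V/H^2\ge1$. The normalized loss is therefore at most $4N$.

The nonnegative variable $X=|\nabla u(x)|^2/H$ has mean one and second moment at most $1+\tau^2$. Hence $\mathbb Ee^{-tX}\le\exp(-t+t^2(1+\tau^2)/2)$ for $t\ge0$. Chernoff's bound gives
$$\Pr\big(\hat H<(1-\eta)H\big)\le\exp\Big(-\frac{N\eta^2}{2(1+\tau^2)}\Big).$$
On the complementary event, apply Corollary 1 and Theorem 2(b). ∎

Taking $\eta=N^{-1/4}$ proves the upper bound in (b). For the lower bounds we need a lemma about adaptive observations.

**Lemma 3 (Adaptive Gaussian observations).** *Let $Y=Y_0+\xi m_1+\zeta m_2$. Here $Y_0$ is a centered Gaussian vector or smooth field, $m_1$ and $m_2$ are deterministic, $\xi,\zeta\sim\mathcal N(0,\sigma^2)$, and $Y_0,\xi,\zeta$ are independent. An algorithm observes a bounded number of adaptively chosen continuous linear functionals of $Y$ and outputs $\hat\xi$.*

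*Let $\Gamma\succ0$ be a fixed $2\times2$ matrix. Suppose that on every run, each linear combination $\Lambda$ of the observed functionals, regarded as a fixed functional, satisfies*
$$\operatorname{Var}(\Lambda Y_0)\ge z^\top\Gamma^{-1}z,\qquad z=(\Lambda m_1,\Lambda m_2)^\top.\tag{13}$$
*Then for every $c>0$,*
$$\mathbb E\min\{(\hat\xi-\xi)^2,c\}\ge\mathbb E\min\{\gamma g_0^2,c\},\qquad\gamma=\big[(\sigma^{-2}I+\Gamma)^{-1}\big]_{11},$$
*where $g_0$ is standard normal.*

*Proof.* Condition on the internal randomness of the algorithm. Each functional is then determined by the earlier answers. By induction on the number of observations, the conditional law of $(\xi,Y)$ given the transcript is Gaussian. It equals the law obtained by conditioning on the same functionals as if they had been fixed in advance.

The conditional variance of $\xi$ is therefore
$$\min_\Lambda\big\{\sigma^2(1-z_1)^2+\sigma^2z_2^2+\operatorname{Var}(\Lambda Y_0)\big\}\ge\min_{z\in\mathbb R^2}\big\{\sigma^2(1-z_1)^2+\sigma^2z_2^2+z^\top\Gamma^{-1}z\big\}=\gamma.$$
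Under a normal law, the expected truncated squared error is smallest at the mean, and this smallest value increases with the variance. ∎

*Proof of the lower bounds in Theorem 3(b) and (c).* Fix $\sigma,c>0$. All limits are taken as $N\to\infty$, with $D,M,\sigma,c$ fixed.

**Step 1: A prior on models.** Set
$$h=N^{-2.2/D},\qquad r=\log N,\qquad\epsilon=h^2/\log N.$$
Since $D\ge9$, we have $4.4/D<1/2$, so $\epsilon\sqrt N\to\infty$.

Let $w$ be the smooth, centered, stationary Gaussian field on $\mathbb R^D$ with covariance $k(y-y')=e^{-|y-y'|^2/2}$. Differentiating $k$ shows that at any point the three quantities
$$w,\qquad\nabla w,\qquad\Xi=\nabla^2w+wI$$
are independent. The first two are standard normal, and
$$\mathbb E\,\Xi_{ab}\Xi_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}.\tag{14}$$
In particular, $\mathbb E|\nabla w|^2=D$ and $\mathbb E|\nabla w|^4=\mathbb E(\Delta w)^2=D(D+2)$.

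Draw $\xi,\zeta\sim\mathcal N(0,\sigma^2)$ independently of each other and of $w$. With the cutoff $\chi$ of Appendix A.2, define
$$Y=w+\frac\zeta{\sqrt N},\qquad U(x)=\chi(x/r)\,Y(x/h),$$
$$u_0(x)=-\frac{|x|^2}2,\qquad u=\epsilon U,\qquad\theta=\frac\xi{\epsilon\sqrt N}.$$
Let $\varphi$ be the standard Gaussian density. Draw the sample from
$$p_\theta=Z^{-1}\varphi\,e^{\xi U/\sqrt N},$$
which is well defined for every real $\theta$ because $U$ has compact support. Call the joint law $\mathbb P$. Any query to the model at $x$ can be answered from the corresponding information about $Y$ at $x/h$. We may therefore let the algorithm query $Y$ directly.

**Step 2: The models belong to $\mathcal M$ with high probability.** We use two estimates.

First, the supremum of $|w|+|\nabla w|+\|\nabla^2w\|$ on a unit cube has Gaussian tails, by Fernique's theorem. Polynomially many unit cubes cover the ball of radius $2r/h$. A union bound gives
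$$\sup_x\|\nabla^jU(x)\|=O_p\big(h^{-j}\sqrt{\log N}\big),\qquad j=0,1,2.\tag{15}$$

Second, let $\Psi(y)$ be a fixed polynomial in $(w,\nabla w,\nabla^2w)(y)$. By Isserlis' formula, its covariance function $C_\Psi$ is a finite sum of products, each containing $k$ or one of its derivatives. Thus $C_\Psi$ is integrable. For any deterministic function $\omega$ with $|\omega|\le1$,
$$\operatorname{Var}\int\omega(x)\Psi(x/h)\varphi(x)\,dx\le h^D\|\varphi\|_\infty\|C_\Psi\|_{L^1}=O(N^{-2.2}).\tag{16}$$

By (15), $u$ and its first two derivatives tend to zero uniformly, in probability. Hence $p_t/\varphi\to1$ and $-\nabla^2\log p_t\to I$, uniformly in $x$ and in $|t|\le1$. Also $\sup_{|t|\le1}\operatorname{Var}_t(u)\to0$.

The region $|x|>r$ has Gaussian mass smaller than every negative power of $N$. By (15), it contributes negligibly to the moments below. Applying (16) on $|x|\le r$ gives, uniformly in $|t|\le1$ and up to factors $1+o_p(1)$,
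$$\mathbb E_t|\nabla u|^2\sim\frac{D\epsilon^2}{h^2},\qquad\mathbb E_t|\nabla u|^4\sim\frac{D(D+2)\epsilon^4}{h^4},\qquad\mathbb E_t(\Delta u)^2\sim\frac{D(D+2)\epsilon^2}{h^4}.$$
The ratio of the standard deviation of $|\nabla u|^2$ to its mean therefore tends to $\sqrt{2/D}<1/2\le\tau$. Assumption 4 holds because $u$ is smooth with compact support. So, with probability tending to one, $(u_0,u)\in\mathcal M$ and $|\theta|\le1$.

The score of $p_t$ is $s_t=-x+t\nabla u$. By (15),
$$\mathbb E_t(s_t\cdot\nabla u)^2=O_p(\epsilon^2h^{-2}\log N)=o_p(\epsilon^2h^{-4}).$$
Thus $V$ is asymptotic to $\mathbb E_t(\Delta u)^2$, and
$$\epsilon^2\,\Sigma_{\rm SM}(u_0,u,\theta)\xrightarrow{p}1+2/D.$$
For any sequence of estimators, put $\hat\xi=\epsilon\sqrt N\,\hat\theta$. Bounding the supremum in $\mathcal R_N$ from below by an average over the prior, restricted to the events above, gives
$$\Big(1+\frac2D\Big)\liminf_N\mathcal R_N(\hat\theta)\ge\liminf_N\mathbb E_{\mathbb P}\min\{(\hat\xi-\xi)^2,c\}.\tag{17}$$

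**Step 3: Passage to a Gaussian experiment.** Write $y_i=x_i/h$ and $m(y)=\sum_ik(y-y_i)$. Define a second joint law $\mathbb Q$ as follows. Draw $\xi,\zeta$ as before. Independently draw $x_1,\dots,x_N\sim\varphi$ and a field $w_0$ with covariance $k$. Set $w=w_0+\xi m/\sqrt N$. Under $\mathbb Q$,
$$Y=w_0+\frac{\xi m+\zeta}{\sqrt N}.\tag{18}$$
We show that the total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero.

Consider the event
$$\mathcal S=\Big\{\max_i|x_i|<r,\quad\min_{i\ne j}|y_i-y_j|\ge N^{0.1/D}\Big\}.$$
For an independent sample from any density bounded by $2\varphi$, its complement has probability at most $o(1)+O(N^2N^{-2.1})$. By Step 2, $\mathcal S$ has probability tending to one under both laws. On $\mathcal S$, we have $\sum_{i,j}k(y_i-y_j)=N+o(1)$.

Take as reference the law under which $\xi,\zeta,w$ follow their priors and the $x_i\sim\varphi$ are independent of them. The density of $\mathbb P$ is
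$$Z^{-N}\exp\Big(\frac\xi{\sqrt N}\sum_iU(x_i)\Big).$$
By the Cameron–Martin formula, the density of $\mathbb Q$ is
$$\exp\Big(\frac\xi{\sqrt N}\sum_iw(y_i)-\frac{\xi^2}{2N}\sum_{i,j}k(y_i-y_j)\Big).$$
On $\mathcal S$, we have $U(x_i)=w(y_i)+\zeta/\sqrt N$. Thus, under $\mathbb P$,
$$\log\frac{d\mathbb Q}{d\mathbb P}=N\log Z-\xi\zeta-\frac{\xi^2}2+o_p(1).$$
Estimate (16) gives $\int U\varphi=\zeta/\sqrt N+o_p(N^{-1/2})$ and $\int U^2\varphi=1+o_p(1)$. Expanding the exponential, with (15) controlling the third-order remainder, gives
$$Z=1+\frac{\xi\zeta+\xi^2/2}N+o_p(1/N).$$
Hence $d\mathbb Q/d\mathbb P\to1$ in $\mathbb P$-probability. The total variation distance equals $\mathbb E_{\mathbb P}(1-d\mathbb Q/d\mathbb P)_+$, and so tends to zero.

The loss in (17) is bounded, so we may replace $\mathbb P$ by $\mathbb Q$. From now on we condition on a sample in $\mathcal S$. Under $\mathbb Q$, this does not change the law of $(\xi,\zeta,w_0)$.

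**Step 4: Local algorithms.** Everything a local algorithm can learn about $Y$ is contained in the variables
$$Y_i=Y(y_i),\qquad g_i=\nabla Y(y_i),\qquad B_i=\nabla^2Y(y_i)+Y(y_i)I.$$
It knows all $Y_i$ and $g_i$, and a product query is equivalent to observing $B_iv$.

We compare these variables with the following experiment:
$$Y_i=w_i+\frac{\xi+\zeta}{\sqrt N},\qquad g_i\sim\mathcal N(0,I),\qquad B_i=\Xi_i+\frac\zeta{\sqrt N}I.\tag{19}$$
Here the $w_i$ are standard normal, the $\Xi_i$ are centered Gaussian with covariance (14), and all noise variables are independent. Since $k(0)=1$, $\nabla k(0)=0$ and $\nabla^2k(0)=-I$, experiment (19) is obtained from (18) by dropping all terms that involve $y_i-y_j$ with $i\ne j$.

On $\mathcal S$, those terms are smaller than every negative power of $N$. Given $\xi,\zeta$, both experiments are Gaussian vectors of dimension $O(N)$, where we record the upper triangle of each $B_i$. The covariance in (19) is diagonal with entries $1$ or $2$. The Gaussian formula for relative entropy and Pinsker's inequality show that the joint laws with $(\xi,\zeta)$ differ by $o(1)$ in total variation, uniformly on $\mathcal S$. It therefore suffices to treat (19).

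Fix a run of the algorithm. Let $P_i$ be the orthogonal projection onto the span of the directions queried at $x_i$. Then $\sum_i\operatorname{rank}P_i\le NM$. Every linear combination of the observations has the form
$$\sum_i\big(a_iY_i+b_i\cdot g_i+\langle C_i,B_i\rangle\big),$$
where $C_i$ is symmetric and $(I-P_i)C_i(I-P_i)=0$. In particular, $\operatorname{tr}C_i=\langle C_i,P_i\rangle$. The coefficients of $\xi$ and $\zeta$ in this combination are
$$z_1=\frac1{\sqrt N}\sum_ia_i,\qquad z_2=z_1+\frac1{\sqrt N}\sum_i\langle C_i,P_i\rangle.$$
By (14) and Cauchy–Schwarz, its noise variance is
$$\sum_i\big(a_i^2+|b_i|^2+2\|C_i\|^2\big)\ge z_1^2+\frac2M(z_2-z_1)^2.$$
This is (13) with
$$\Gamma=\begin{pmatrix}1&1\\1&1+M/2\end{pmatrix},\qquad(\Gamma^{-1})_{11}=1+\frac2M.$$
Apply Lemma 3 in (17). Then let $c\to\infty$, followed by $\sigma\to\infty$. We obtain $\liminf_N\mathcal R_N(\hat\theta)\ge\rho_{D,M}$ for every sequence of local algorithms. This proves (b).

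**Step 5: Global algorithms.** We now apply Lemma 3 directly to (18). For $y\in\mathbb R^D$, define the unit vector
$$\phi_y=\pi^{-D/4}e^{-|\cdot-y|^2/2}\in L^2(\mathbb R^D).$$
It depends smoothly on $y$, and $\langle\phi_y,\phi_{y'}\rangle^2=k(y-y')$.

Let $\Lambda$ be a finite linear combination of evaluations of values and derivatives. Apply it to the map $y\mapsto\phi_y\otimes\phi_y$, and call the resulting symmetric finite-rank operator $T$. Put $S=\sum_i\phi_{y_i}\otimes\phi_{y_i}$. In the Hilbert–Schmidt inner product,
$$\operatorname{Var}(\Lambda w_0)=\|T\|^2,\qquad\Lambda m=\langle T,S\rangle,\qquad\Lambda1=\operatorname{tr}T.$$

By the product rule, each tensor arising from a first-order query at $y$ has $\phi_y$ as one of its two factors. Each tensor arising from a product query at $(y,v)$ has $\phi_y$ or $\partial_v\phi_y$ as a factor. A product query is made only where the first-order answer is known. Hence, on any run, there is a set of at most $N+NM$ vectors, including all $\phi_{y_i}$, that contains a factor of every tensor that arises.

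Let $P$ be an orthogonal projection of rank exactly $N(1+M)$ whose range contains these vectors. For every linear combination $\Lambda$ of the observed functionals, $(I-P)T(I-P)=0$. Therefore $\operatorname{tr}T=\langle T,P\rangle$.

The Gram matrix of $S/\sqrt N$ and $P/\sqrt N$ is
$$\Gamma=\begin{pmatrix}N^{-1}\sum_{i,j}k(y_i-y_j)&1\\1&1+M\end{pmatrix}.$$
It does not depend on the run, and its first entry is $1+o(1)$ uniformly on $\mathcal S$. Projecting $T$ onto the span of $S$ and $P$ gives (13), with $m_1=m/\sqrt N$ and $m_2=1/\sqrt N$. Finally, $(\Gamma^{-1})_{11}\to1+1/M$. Apply Lemma 3 in (17), and let $c\to\infty$, followed by $\sigma\to\infty$. This proves (c). ∎
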